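# Learning One Safe Stationary Policy in Average Reward Constrained MDPs with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a stationary policy for an average reward constrained Markov decision process (CMDP) with $d$-dimensional linear features and an arbitrary state space. Existing efficient methods meet the constraints by switching among policies. The existing method that searches for a feasible stationary policy is inefficient and assumes that the optimal policy is soft-max. We assume only that an optimal policy has constant gains and bias spans below $H$. We give a polynomial-time algorithm that uses $\tilde{\mathcal O}(d^7H^2/\epsilon^2)$ simulator calls and returns one stationary policy. Its expected regret and violations are at most $\epsilon T+\mathcal O(dH)$ from every initial state and for every horizon $T$. Under Slater's condition the policy can be made exactly feasible. Without a simulator, the same method attains $\tilde{\mathcal O}(H\sqrt{d^7T})$ regret and violation using $\mathcal O(d\log(dT))$ stationary policies. We also show that soft-max policies cannot give the first guarantee, and that no learner can improve the term $\mathcal O(dH)$ in general.

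## 1 Introduction

A controller that runs indefinitely must often earn reward while keeping the long-run averages of other signals above given thresholds. The average reward CMDP asks for a stationary policy that does so. Such a policy needs no clock and no record of past violations, and it can be restarted in any state.

Ghosh, Zhou and Shroff (2023) began the study of this problem with linear function approximation. Their first algorithm plays a few stationary policies and has $\tilde{\mathcal O}(\sqrt T)$ regret and violation. It has no known efficient implementation, and it requires the optimal policy to be a soft-max of the features. Their efficient algorithms either have rate $T^{3/4}$ or require every policy to mix quickly. They asked whether an efficient algorithm can reach the optimal rate under their basic assumption.

Later work improved the rates by giving up stationarity. Yu et al. (2026a) obtain $T^{2/3}$ for linear CMDPs with finite-horizon policies and a moving dual variable. Yu et al. (2026b) obtain $\sqrt T$ for tabular CMDPs by adding the accumulated violation to the state. With a simulator, Wei et al. (2025) return a lottery over policies, which meets the constraint on average over the draw. None of these methods produces a solution of the original problem.

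The classical remedy is to normalize an occupation measure into a policy. It fails here for two reasons. It needs state densities, which cannot be estimated on a large state space. It also preserves only one invariant distribution, so the resulting chain may stay in an unsafe region for an arbitrarily long time. This leads to our question:

*Can a near-optimal and feasible stationary policy be learned with samples and time that do not depend on the number of states?*

**Contribution.** We answer this question for linear CMDPs with any number of constraints.

- We give a polynomial-time algorithm that turns data into one stationary policy, valid from every initial state (Theorem 1). Its sample size has the optimal order $\epsilon^{-2}$. *It needs no policy realizability, mixing, communication or Slater assumption.* With a Slater margin, the policy is exactly feasible (Corollary 1).
- On a single trajectory, the method has $\tilde{\mathcal O}(\sqrt T)$ regret and violation with logarithmically many stationary policies (Theorem 2). *This retains the stationarity of the first algorithm of Ghosh et al. while removing both its soft-max assumption and its inefficiency.* For a fixed accuracy, the learner eventually keeps one policy forever.
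- We prove two lower bounds (Theorem 3). Soft-max policies fail already with two states. Moreover, every learner must in general accept a transient that is $\Omega(d)$ times the span of the optimal policy, which matches our upper bound.

Appendix A discusses related work and the origins of our tools.

## 2 Preliminaries

The CMDP has a measurable state space $\mathcal S$, a set $\mathcal A$ of $A$ actions and a kernel $\mathbb P$. It has a reward $g_0=r$ and utilities $g_1,\dots,g_m$, all deterministic with values in $[0,1]$. All functions below are measurable. Let $J_i^\pi(x)$ be the long-run average of $g_i$ under $\pi$ from $x$.

**The Problem.** Given thresholds $b_1,\dots,b_m\in[0,1]$, we seek a stationary policy that solves
$$\text{maximize } J_0^\pi(x)\quad\text{subject to } J_i^\pi(x)\ge b_i,\quad i=1,\dots,m.$$
Let $b_0=J^*$ denote the optimal value, which is unknown to the learner.

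**Definition 1.** Costs $c_0,\dots,c_m:\mathcal S\times\mathcal A\to[-1,1]$ are *$H$-attainable* if there are a finite memory set $\Omega$, a controller $\pi^\circ$ and functions $h_i:\mathcal S\times\Omega\to[1,H]$ such that, for all $i,x,\omega$,
$$\sum_{a,\omega'}\pi^\circ(a,\omega'|x,\omega)\Big[c_i(x,a)+\int h_i(x',\omega')\,\mathbb P(dx'|x,a)\Big]\le h_i(x,\omega).\tag{1}$$

**Assumption 1.** *The costs $b_i-g_i$, $0\le i\le m$, are $H$-attainable for a known integer $H$.*

Ghosh et al. (2023) assume that a stationary optimal policy satisfies the Bellman equations with constant gains and with biases $v_i^*$ of known span. This implies Assumption 1: take $|\Omega|=1$, $h_i=1+\sup v_i^*-v_i^*$ and $H\ge1+\max_i\mathrm{sp}(v_i^*)$. We never use the optimality of $J^*$, so any attainable value may serve as the benchmark.

**Learning Metric.** Regret is $\sum_{t\le T}(b_0-g_0(x_t,a_t))$, and the $i$-th violation is the same sum with index $i$. A stationary policy $\pi$ is an *$(\epsilon,K)$-solution* if
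$$\mathbb E_\pi\Big[\sum_{t=1}^T\big(b_i-g_i(x_t,a_t)\big)\,\Big|\,x_1=x\Big]\le\epsilon T+K\quad\text{for all }x,\ T\text{ and }0\le i\le m.$$

**Linear Function Approximation.** Write $\mu(y)=\int y\,d\mu$.

**Assumption 2.** *There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that $\mathbb P(\cdot|x,a)=\phi(x,a)^\top\mu$ and $g_i=\phi^\top\theta_i$. The vector $\mu$ of signed measures and the vectors $\theta_i$ are unknown. They satisfy $\|\theta_i\|\le\sqrt d$, and $\|\mu(y)\|\le\sqrt d$ whenever $|y|\le1$.*

Since $\phi^\top\mu(1)=1$, we have $\|\phi\|\ge d^{-1/2}$. Every cost we use has the form $c_i=\phi^\top\vartheta_i$ with $\|\vartheta_i\|\le2\sqrt d$.

The data consist of $n\le N$ transitions $(x_t,a_t,x_t')$ and their signals, where $N\ge2$ is fixed. Each pair $(x_t,a_t)$ may depend on the past, and $x_t'\sim\mathbb P(\cdot|x_t,a_t)$. Put $\phi_t=\phi(x_t,a_t)$ and $\Lambda=I+\sum_{t\le n}\phi_t\phi_t^\top$. Let $\mathcal X=(x_1',\dots,x_n')$ be the list of sampled states.

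## 3 Calibration-Based Algorithm

### 3.1 Our Approach

The algorithm maintains nonnegative weights $\nu$ on $\mathcal X\times\mathcal A$, which stand in for an occupation measure. It rests on three facts.

1. Under the benchmark, the cost accumulated inside any set of states is at most $H$ times the number of exits from that set. This *cut inequality* is linear in $\nu$.
2. Suppose that a stationary policy predicts the features chosen by $\nu$, with errors that are uncorrelated with its own predictions. Such a *calibrated* policy inherits the cut inequalities up to a constant factor. It can be found without estimating densities.
3. For a kernel of rank $d$, the cut inequalities force the transient to be $\mathcal O(dH)$.

Each round therefore either certifies the current policy or finds a linear inequality that $\nu$ violates.

### 3.2 Algorithm

For sufficiently large absolute constants $C_0$ and then $C_1$, set
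$$\eta=10^{-5},\quad K=1000dH,\quad R=\lceil C_0(dNA)^{10}\rceil,\quad\iota=\log\frac{2dHAN(m+1)}{\delta},\quad\beta=C_1d\sqrt\iota .$$
Let $\mathrm{rd}(\cdot)$ round each entry toward zero to a multiple of $1/R$.

**Optimism.** Take $L_0$ with $L_0^\top L_0=\Lambda^{-1}$, let $L=\mathrm{rd}(L_0)$, and define
$$\kappa(x,a)=\min\Big\{1,\ \frac1N+\frac{2d\beta}{\eta}\|L\phi(x,a)\|\Big\},\qquad\psi=(1-\kappa)\phi .$$
By the choice of $R$, $\|L\phi\|$ is within a factor two of $\|\phi\|_{\Lambda^{-1}}$, which is at least $(d(N+1))^{-1/2}$. Hence
$$\beta\|\psi\|_{\Lambda^{-1}}\le\frac\eta d\,\kappa,\qquad\frac1N\le\kappa\le\frac{5d\beta}{\eta}\|\phi\|_{\Lambda^{-1}}.\tag{2}$$
In the *stopped MDP*, playing $(x,a)$ ends the process at no cost with probability $\kappa(x,a)$. Its kernel and costs are $Py=\psi^\top\mu(y)$ and $\bar c_i=\psi^\top\vartheta_i$. We estimate them by $\hat Py=\psi^\top\hat\mu(y)$ and $\hat c_i=\psi^\top\hat\vartheta_i$, where
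$$\hat\mu(y)=\Lambda^{-1}\sum_t\phi_t\,y(x_t'),\qquad\hat\vartheta_i=\Lambda^{-1}\sum_t\phi_t\,c_i(x_t,a_t).$$

**Policies.** For $\Gamma\in\mathbb R^{(d+1)\times d}$ with $\|\Gamma\|_F\le1$, define recursively for $l=1,\dots,R$
$$\pi_{\Gamma,l}(a|x)\propto\exp\Big(-\frac1{\sqrt R}\sum_{k<l}\big(1,\xi_{\Gamma,k}(x)\big)^\top\Gamma\,\psi(x,a)\Big),\qquad\xi_{\Gamma,l}(x)=\sum_a\pi_{\Gamma,l}(a|x)\psi(x,a).$$
This recursion runs within a single state. Call $j=(\Gamma,l)$ a *seed*. A distribution on seeds defines the stationary policy $\pi=\mathbb E_j\pi_j$, which draws a fresh seed at each step.

For a function $y(x,j)$, expressions such as $Py$ and $\hat\mu(y)$ refer to its seed average $\mathbb E_jy(\cdot,j)$. We write $\nu(F)=\sum_{x,a}\nu(x,a)F(x,a)$, and we restrict the weights to $\mathcal N=\{\nu\ge0:\nu(\kappa)\le2d\}$.

**Calibrate($\nu$).** Define
$$E(\Gamma)=\frac1R\sum_{l=1}^R\nu\Big((1,\xi_{\Gamma,l})(\xi_{\Gamma,l}-\psi)^\top\Big).$$
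Start from $S=0$. For $k=1,\dots,R$, set $\Gamma_k=\mathrm{rd}(S/\|S\|_F)$, with $\Gamma_k=0$ if $S=0$, and add $E(\Gamma_k)$ to $S$. By Carathéodory's theorem, find a distribution on at most $d^2+d+1$ of the $\Gamma_k$ with $\mathbb E\,E(\Gamma)=S/R$. Return the policy that draws $\Gamma$ from this distribution and, independently, $l$ uniformly. This policy is described by $\mathcal O(d^4)$ numbers.

**Evaluate($\pi,i$).** Let $k_0=\lceil20N\log K\rceil$ and $w_0=0$. Iterate
$$V_k(x,j)=\mathrm{clip}_{[0,K]}\big(\xi_j(x)^\top w_k\big),\qquad w_{k+1}=\mathrm{rd}\big(\hat\vartheta_i+\hat\mu(V_k)\big).$$
Return $q(x,j)=\xi_j(x)^\top w$, where $w=\mathrm{rd}\big(k_0^{-1}\sum_{k=k_0}^{2k_0-1}w_k\big)$.

**Tests.** The tests generated by $q$ are the seed averages of
$$\mathbf 1\{q>t\},\qquad\mathbf 1\{t-7H<q\le t\},\qquad(\min\{q,K\}-t)^+/K,\tag{3}$$
for $t\in\{100H,200H,\dots,200dH\}$. The *flow* and *cut* inequalities for a test $y$ are
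$$\nu(\hat Py-y)+\hat Py(x,a)\le6\eta\quad\text{for all }(x,a)\in\mathcal X\times\mathcal A,\tag{4}$$
$$\nu\big(y\cdot(\hat c_i/H-1+\hat Py)\big)\le8\eta.\tag{5}$$

---

**Algorithm 1** Stationary policy from data

For $J=1,1-\frac1N,\dots,0$, call Plan with $c_0=J-r$ and $c_i=b_i-g_i$ for $i\ge1$. Output the first policy returned, or the uniform policy if all calls fail.

**Plan($c_0,\dots,c_m$).** Set $\nu=0$. Repeat the following at most $R$ times, and then report failure.

1. Compute $\pi=\text{Calibrate}(\nu)$, and $q_i=\text{Evaluate}(\pi,i)$ for each $i$.
2. If $q_i(x,j)\le K/2$ for all $i$, all $x\in\mathcal X$ and all seeds $j$ of $\pi$, return $\pi$.
3. Choose an $i$ for which this fails. Find a test generated by $q_i$ that violates (4) or (5). Report failure if there is none.
4. Let $F$ be the function integrated by $\nu$ in the violated inequality. Replace $\nu$ by the Euclidean projection of $\nu-\frac{\eta}{9NA}F$ onto $\mathcal N$.

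---

### 3.3 Main Results

**Lemma 1.** *Fix $H$-attainable costs. Under Assumption 2, with probability at least $1-\delta$, the following hold for every $n\le N$.*

*(a) Plan returns a policy when called with these costs.*

*(b) Whenever Plan returns $\pi$, for any costs, there are functions $h_i:\mathcal S\to[0,K]$ such that*
$$\sum_a\pi(a|x)\big[c_i+\mathbb Ph_i-(K+1)\kappa\big](x,a)\le h_i(x)\quad\text{for all }i\text{ and all }x\in\mathcal S.\tag{6}$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. On $N$ transitions, Algorithm 1 uses $\mathrm{poly}(N,d,A,m,\log H)$ real operations and feature evaluations. With probability at least $1-\delta$, it returns a stationary $(\epsilon,1000dH)$-solution with*
$$\epsilon=\mathcal O\Big(Hd^3\sqrt\iota\,\sup_{x,a}\|\phi(x,a)\|_{\Lambda^{-1}}\Big).$$
*From every initial state, this policy satisfies $\liminf_T\frac1T\sum_{t\le T}g_i(x_t,a_t)\ge b_i-\epsilon$ almost surely for all $0\le i\le m$. In particular, $\tilde{\mathcal O}(d^7H^2/\epsilon^2)$ simulator calls suffice for accuracy $\epsilon$.*

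As usual with a simulator, we take as given an approximately optimal design for the known features (Kiefer and Wolfowitz, 1960). Sampling its $\mathcal O(d^2)$ support points proportionally gives $\sup\|\phi\|^2_{\Lambda^{-1}}=\mathcal O(d/N)$. The order $\epsilon^{-2}$ is necessary even without constraints (Jin and Sidford, 2021).

**Corollary 1.** *Suppose also that the costs $b_i+\gamma-g_i$, $i\ge1$, are $H$-attainable for a known $\gamma\in(0,1]$. For $\epsilon\le1$, $\tilde{\mathcal O}(d^7H^2/(\gamma\epsilon)^2)$ simulator calls and polynomial time give, with probability $1-\delta$, a stationary policy that is $\epsilon$-optimal and exactly feasible from every state. Its expected violations are $\mathcal O(dH)$ at every horizon.*

**Remark 1.** Memory in Definition 1 lets us cover problems with no optimal stationary policy. Consider a feasible, finite, communicating CMDP of diameter $D$.

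Each convex combination of the $g_i$ has optimal bias span at most $D$ (Bartlett and Tewari, 2009). So some deterministic policy keeps the corresponding combination of expected $k$-step costs below $D$. By the minimax theorem, each state has a lottery over deterministic policies that keeps all $m+1$ expected costs below $D$.

Redraw this lottery every $k=\lceil D/\epsilon\rceil$ steps. For the thresholds $b_i-\epsilon$, let $h_i$ be $k+1$ at the start of a block, and $k+1$ plus the expected remaining cost inside a block. Negative thresholds can be replaced by zero. This gives attainability with $H=2k+1$, so $\tilde{\mathcal O}(d^7D^2/\epsilon^4)$ samples suffice.

## 4 Online Algorithm

### 4.1 Algorithm

The learner now follows one trajectory, without resets or an exploratory policy. **Algorithm 2** takes a threshold $\tau\in(0,1]$ and sets $N=\lceil4d^2/\tau^4\rceil$. It stores the transition at time $t$ only if $\|\phi(x_t,a_t)\|_{\Lambda^{-1}}>\tau$, where $\Lambda$ is built from the transitions stored so far.

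It runs Algorithm 1 at the start, and again whenever $\det\Lambda$ has more than doubled since the last run. Between runs it follows the returned policy.

### 4.2 Main Results

**Theorem 2.** *Over an infinite run, Algorithm 2 stores at most $N$ transitions and uses at most $1+d\log_2(1+N)$ stationary policies. Under Assumptions 1 and 2, with probability at least $1-2\delta$, for every $T$, every interval $I\subseteq[1,T]$ and every $0\le i\le m$,*
$$\sum_{t\in I}\big(b_i-g_i(x_t,a_t)\big)\le\mathcal O\Big(Hd^3\sqrt\iota\,\Big(\tau|I|+\sqrt{d|I|(\iota+\log T)}\Big)\Big).$$

With $\tau=T^{-1/2}$, regret and all violations are $\tilde{\mathcal O}(H\sqrt{d^7T})$, and the running time is polynomial. The order in $T$ is optimal (Jaksch et al., 2010).

With $\tau=\tilde\Theta(\epsilon/(Hd^3))$, the last policy is kept forever. Its long-run averages along the trajectory are at least $b_i-\epsilon$.

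## 5 Lower Bounds

Theorem 1 uses a new policy class, and its transient is larger than that of the optimal policy. The next result shows that both departures are needed.

**Theorem 3.** *(a) For every $T$ there is an ergodic linear CMDP with two states, $d=3$, $m=1$ and $H=1$, in which every policy $\pi(a|x)\propto\exp(\phi(x,a)^\top\zeta)$ has expected regret or violation at least $T/16$ from some initial state. The instance has Slater margin $1/4$.*

*(b) There is a constant $c>0$ such that the following holds for infinitely many $d$ and every $N$. Take any learner that makes $N$ simulator calls and outputs a stationary policy. On some linear CMDP with $m=2$, it fails with probability at least $1/2$ to output a $(1/50,\,c\,dH)$-solution. This CMDP has a stationary optimal policy that satisfies Assumption 1 with $H=2d$.*

Part (b) is caused by the size of the state space. The optimal policy uses information that is present in the state but that no learner can decode.

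## 6 Conclusion and Future Work

A span bound on one optimal policy suffices to learn a safe stationary policy for a linear CMDP in polynomial time. The orders in $\epsilon$ and $T$ are optimal, and so is the transient $\mathcal O(dH)$ in the worst case.

We have not optimized the statistical dependence on $d$. The regret scales as $d^{7/2}$, against $d^{3/2}$ for the inefficient algorithm under soft-max realizability. The running time is a polynomial of high degree, so the algorithm is not practical as stated. Improving these bounds and treating nonlinear function classes remain open.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- K. Ball. Markov chains, Riesz transforms and Lipschitz maps. GAFA, 1992.
- P. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. UAI, 2009.
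- A. Cassel and A. Rosenberg. Warm-up free policy optimization: Improved regret in linear Markov decision processes. NeurIPS, 2024.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge, 2006.
- F. Chen, L. Lovász and I. Pak. Lifting Markov chains to speed up mixing. STOC, 1999.
- L. Chen, R. Jain and H. Luo. Learning infinite-horizon average-reward Markov decision processes with constraints. ICML, 2022.
- D. Foster. A proof of calibration via Blackwell's approachability theorem. Games and Economic Behavior, 1999.
- A. Ghosh, X. Zhou and N. Shroff. Achieving sub-linear regret in infinite horizon average reward constrained MDP with linear function approximation. ICLR, 2023.
- N. Golowich, A. Moitra and D. Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. arXiv:2309.09457, 2023.
- P. Gopalan, M. Kim, M. Singhal and S. Zhao. Low-degree multicalibration. COLT, 2022.
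- K. Hong and A. Tewari. A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. arXiv:2504.11997, 2025.
- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
- Y. Jin and A. Sidford. Towards tight bounds on the sample complexity of average-reward MDPs. ICML, 2021.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canadian J. Math., 1960.
- M. Lu, M. Q. Lin, M. Chen and S. Vaswani. Last-iterate convergence for constrained MDPs: From dual descent to primal-dual. arXiv:2610.39524, 2026.
- A. Moulin, G. Neu and L. Viano. Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. COLT, 2025.
- Y. Wei, X. Li and L. F. Yang. Near-optimal sample complexity bounds for constrained average-reward MDPs. arXiv:2509.16586, 2025.
- K. Yu, B. Baek and D. Lee. Learning weakly communicating average-reward CMDPs: Strong duality and improved regret. arXiv:2605.11586, 2026a.
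- K. Yu, S. Bae and D. Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026b.
- B. H. Zhang et al. Expected variational inequalities. ICML, 2025.
- Z. Zhou. Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497, 2026.

**Organization of Appendix.** Appendices A and B compare our results with earlier work. Appendices C, D and E prove the results of Sections 3, 4 and 5. Appendix F states the standard results (S1)–(S5) that we use.

## A Related Work

The closest algorithms are Algorithm 1 of Ghosh et al. (2023) and the tabular span-constrained algorithm of Chen et al. (2022). Both solve nonconvex programs. Without constraints, Hong and Tewari (2025) give an efficient $\sqrt T$ algorithm for average reward linear MDPs. Guarantees for individual constrained policies are known in discounted and episodic models with a fixed initial distribution (Lu et al., 2026; Zhou, 2026).

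Several of our tools come from earlier work.

- Optimism by stopping follows Cassel and Rosenberg (2024) and Moulin et al. (2025).
- Our calibration condition is a degree-two condition in the sense of Gopalan et al. (2022). We enforce it by Blackwell approachability, as in Foster (1999).
- The inner soft-max recursion solves an expected variational inequality (Zhang et al., 2025).
- Representing a linear MDP on sampled states is related to the emulators of Golowich et al. (2023).
- Comparing chains with and without memory through their cuts goes back to Chen et al. (1999). The path in Theorem 3(b) is the standard example from that literature.

The new steps are the transfer of cut inequalities by calibration and the resulting bound in terms of rank (Lemma 6).

## B Summary of Results in a Table

All rows assume bounds on suitable bias spans.

| Work | Model | Further assumptions | Polynomial time | Policies | Rate |
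|---|---|---|---|---|---|
| Ghosh et al., Alg. 1 | linear | soft-max optimum | not known | few, stationary | $\sqrt T$ |
| Ghosh et al., Alg. 2 | linear | Slater | yes | nonstationary | $T^{3/4}$ |
| Ghosh et al., Alg. 3 | linear | Slater, mixing, excitation | yes | frequent switches | $\sqrt T$ |
| Yu et al. (2026a) | linear | Slater, weak communication | in the number of states | nonstationary | $T^{2/3}$ |
| Yu et al. (2026b) | tabular | Slater, weak communication | yes | with memory | $\sqrt T$ |
| Wei et al. (2025) | tabular | simulator, bounds for all policies | yes | lottery | $\epsilon^{-2}$ |
| Theorem 1 | linear | simulator or covering data | yes | one, stationary | $\epsilon^{-2}$ |
| Theorem 2 | linear | none | yes | few, stationary | $\sqrt T$ |

## C Proof of the Results of Section 3

**Notations.** For a function $F(x,a)$, put $F^\pi(x,j)=\sum_a\pi_j(a|x)F(x,a)$. Write $P^\pi y=(Py)^\pi$. Let $\langle\cdot\rangle$ denote integration over $(x,a)$ with weights $\nu$ and over an independent seed $j$.

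Let $\mathcal Y$ contain the constant $1$ and the three functions in (3), for every $q(x)=\xi_{\Gamma,l}(x)^\top w$ and every integer $t\in[0,K]$. Here $L,\Gamma,w$ range over the rounding grid, with $\|\Gamma\|_F\le1$, $\|w\|\le2KN$ and entries of $L$ in $[-1,1]$.

The class $\mathcal Y$ is independent of the data, and $\log|\mathcal Y|=\mathcal O(d^2\iota)$. Every test lies in $\mathrm{conv}\,\mathcal Y$, as does the seed average of every $V_k/K$.

For each $L$, take a barycentric spanner $(\psi_k)$ of the closure of $\{\psi(x,a)\}$, as in (S3). Each $\psi_k^\top\mu$ is a nonnegative measure of mass at most one. Hence $\rho=\sum_k\psi_k^\top\mu$ satisfies
$$\rho(\mathcal S)\le d,\qquad Py(x,a)\le\rho(y)\quad\text{for all }(x,a)\text{ and }y\ge0.\tag{7}$$

### C.1 Proof of Lemma 1 and Theorem 1

We state five lemmas and then combine them.

**Lemma 2.** *With probability at least $1-\delta/2$, for all $n\le N$, all $y\in\mathrm{conv}\,\mathcal Y$ and all costs, we have $|\hat Py-Py|\le\eta\kappa/d$ and $|\hat c_i-\bar c_i|\le\eta\kappa/d$ everywhere.*

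From now on we work on this event.

**Lemma 3.** *Fix $H$-attainable costs. Outside a further event of probability $\delta/2$, the following holds for each $n\le N$. Some $\nu^\circ\in\mathcal N$ satisfies (4) and (5), with right-hand sides $5\eta$ and $7\eta$, for all $y\in\mathrm{conv}\,\mathcal Y$ and all $i$.*

**Lemma 4.** *For $\nu\in\mathcal N$, the output of Calibrate satisfies $\|\langle(1,\xi_j)(\xi_j-\psi)^\top\rangle\|_F\le\eta/d$.*

**Lemma 5.** *Let $q=\mathrm{Evaluate}(\pi,i)$, $V=\mathrm{clip}_{[H,K]}(q)$ and $e=3K\eta/d=0.03H$.*

*(a) We have $V\le\bar c_i^\pi+P^\pi V+2e\kappa^\pi$ wherever $V>H$.*

*(b) If $q\le K/2$ at all sampled states and all seeds of $\pi$, then (6) holds for this $i$.*

**Lemma 6.** *If $q_i$ fails the check in Step 2, then some test generated by $q_i$ violates (4) or (5).*

*Proof of Lemma 1.* Part (b) is Lemma 5(b). For part (a), Lemma 6 shows that Step 3 always finds a violated inequality. Lemma 3 then gives $\nu(F)-\nu^\circ(F)\ge\eta$.

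Since $|F|\le3$, we have $\|F\|_2^2\le9NA$. Step 4 therefore decreases $\|\nu-\nu^\circ\|_2^2$ by at least $\eta^2/(9NA)$. Initially this quantity is at most $(2dN)^2$, because $\kappa\ge1/N$. Thus Plan returns after at most $36d^2N^3A/\eta^2<R$ updates. ∎

*Proof of Theorem 1.* Let $J^\circ$ be the largest multiple of $1/N$ that is at most $J^*$. The corresponding costs are $H$-attainable. By Lemma 1(a), Algorithm 1 stops at some $J\ge J^\circ$. Since $1/N\le\kappa$, (6) gives
$$\sum_a\pi(a|x)\big[b_i-g_i+\mathbb Ph_i-2K\kappa\big](x,a)\le h_i(x),\qquad0\le i\le m.\tag{8}$$
Summing along a trajectory shows that $\pi$ is a $(2K\sup\kappa,K)$-solution, and (2) bounds $\sup\kappa$. The almost sure claim follows from (8) and the strong law for bounded martingale differences.

Every loop has polynomial length. The projection and the Carathéodory reduction take polynomial time. Features are evaluated only at states in the data. ∎

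### C.2 Proof of Lemma 2

We have
$$\hat\mu(y)-\mu(y)=\Lambda^{-1}\Big(\sum_t\phi_t\big(y(x_t')-\mathbb Py(x_t,a_t)\big)-\mu(y)\Big).$$
By (S1) and a union bound over $\mathcal Y$,
$$\|\hat\mu(y)-\mu(y)\|_\Lambda\le\sqrt{d\log(1+N)+2\log(2|\mathcal Y|/\delta)}+\sqrt d\le\beta .$$
This extends to $\mathrm{conv}\,\mathcal Y$ by convexity. Also $\|\hat\vartheta_i-\vartheta_i\|_\Lambda=\|\vartheta_i\|_{\Lambda^{-1}}\le2\sqrt d\le\beta$. Now apply Cauchy–Schwarz and (2). ∎

### C.3 Proof of Lemma 3

**Step 1: the benchmark satisfies exact inequalities.** Fix $L$. Run $\pi^\circ$ in the stopped MDP from the finite measure $\rho$, with any initial memory. Let $\mathbb E$ denote the resulting integral over paths, and let $\nu^*$ be the total state-action occupation measure.

Since $\kappa\ge1/N$, all sums below converge, and $\nu^*(\kappa)=\rho(\mathcal S)\le d$. For any $y:\mathcal S\to[0,1]$, conservation of flow and (7) give
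$$\nu^*(Py-y)+Py(x,a)=-\rho(y)+Py(x,a)\le0.\tag{9}$$

The bracket in (1) is nonnegative because $h_i\ge1$. So (1) still holds when that bracket is multiplied by $1-\kappa$. Let $y_s=y(x_s)$ and $h_s=h_i(x_s,\omega_s)$, both set to zero after stopping. Since $y_{s+1}-y_s\le y_{s+1}(1-y_s)$,
$$\begin{aligned}\nu^*(y\bar c_i)&\le\sum_s\mathbb E[y_s(h_s-h_{s+1})]=\mathbb E[y_1h_1]+\sum_s\mathbb E[(y_{s+1}-y_s)h_{s+1}]\\&\le H\Big(\mathbb Ey_1+\sum_s\mathbb E[y_{s+1}(1-y_s)]\Big)=H\,\nu^*\big(y(1-Py)\big).\end{aligned}\tag{10}$$

**Step 2: moving $\nu^*$ to the sample.** Let $\bar\pi(a|x)$ be the conditional action law of $\nu^*$. The state marginal of $\nu^*$ is $(\eta/\beta)z^\top\mu$, where
$$z=\frac\beta\eta\Big(\sum_k\psi_k+\nu^*(\psi)\Big).$$
Both $\bar\pi$ and $z$ depend only on $L$. For the $L$ computed from the data, (2) gives $\|z\|_{\Lambda^{-1}}\le2$. Put
$$u=\mathrm{rd}(\Lambda^{-1}z),\qquad\alpha_t=\phi_t^\top u,\qquad z'=\mathrm{rd}\Big(\sum_t|\alpha_t|\phi_t\Big).$$
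Then $\|u\|_\Lambda\le3$, so $\sum_t\alpha_t^2\le9$. Since $\sum_t\alpha_t\phi_t=\Lambda u-u$, we also have $\|z-\sum_t\alpha_t\phi_t\|\le4$.

Identify measures with their densities relative to $\sum_k|\mu_k|$. Assumption 2 gives $\|v^\top\mu\|_1\le\sqrt d\|v\|$ for every $v$. Define
$$M=\sum_t|\alpha_t|\phi_t^\top\mu,\qquad p=\min\big\{1,(z^\top\mu)^+/|z'^\top\mu|\big\},$$
with $p=1$ where the denominator vanishes. We have $M\ge\sum_t\alpha_t\phi_t^\top\mu$ and $\big\|M-|z'^\top\mu|\big\|_1\le\sqrt d$. As $z^\top\mu\ge0$, it follows that
$$\|z^\top\mu-pM\|_1\le\big\|(z^\top\mu-|z'^\top\mu|)^+\big\|_1+\sqrt d\le\|(z^\top\mu-M)^+\|_1+2\sqrt d\le6\sqrt d.$$

Set $\nu^\circ(x_t',a)=(\eta/\beta)|\alpha_t|\,p(x_t')\,\bar\pi(a|x_t')$. Consider the functions $F=y\ell$, where $y\in\mathcal Y$ and $\ell$ is one of $1$, $\kappa$, $\bar c_i$, or $Py'$ with $y'\in\mathcal Y$. Let $f=p\sum_a\bar\pi(a|\cdot)F(\cdot,a)$, so that $|f|\le1$. Then
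$$|\nu^\circ(F)-\nu^*(F)|\le\frac\eta\beta\Big(6\sqrt d+\Big|\sum_t|\alpha_t|\big(f(x_t')-\mathbb Pf(x_t,a_t)\big)\Big|\Big).$$

For a fixed tuple $(L,u,z',F)$, the function $f$ is deterministic and the weights $|\alpha_t|$ are predictable. The vectors $u,z'$ lie on the grid and have norm at most $3N$. So there are $\exp(\mathcal O(d^2\iota))$ tuples.

Apply (S4) with $\lambda=\beta/10$ to every tuple and both signs. For large $C_1$, the logarithmic term of the union bound is at most $\beta^2/100$. The last sum is then at most $0.45\beta+0.1\beta$ in absolute value. Since $6\sqrt d\le0.45\beta$, we obtain $|\nu^\circ(F)-\nu^*(F)|\le\eta$. By bilinearity, this also holds for $y,y'\in\mathrm{conv}\,\mathcal Y$.

**Step 3: collecting the errors.** We have $\nu^\circ(\kappa)\le d+\eta$, so $\nu^\circ\in\mathcal N$. Replacing $\nu^*$ by $\nu^\circ$ costs $2\eta$ in (9). It costs $3\eta$ in (10) after division by $H$. By Lemma 2 and $\nu^\circ(\kappa)\le2d$, replacing $P,\bar c_i$ by their estimates costs a further $3\eta$ and $4\eta$, respectively. ∎

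### C.4 Proof of Lemma 4

At a fixed state, $(\pi_{\Gamma,l})_l$ is the Hedge algorithm with losses $(1,\xi_{\Gamma,l})^\top\Gamma\psi(x,a)\in[-2,2]$. The mass of $\nu$ is at most $B=2dN$. Integrating (S2) against $\nu$ gives
$$\mathrm{tr}\big(\Gamma^\top E(\Gamma)\big)\le B(2+\log A)/\sqrt R.$$
Moreover, $\|E(\Gamma)\|_F\le3B$, and rounding moves $S/\|S\|_F$ by at most $2d/R$. Hence, in round $k$,
$$\mathrm{tr}\big(S^\top E(\Gamma_k)\big)\le\|S\|_FB\epsilon',\qquad\epsilon'=\frac{2+\log A}{\sqrt R}+\frac{6d}R.$$
As $\|S\|_F\le3BR$, each round increases $\|S\|_F^2$ by at most $6B^2R\epsilon'+9B^2$. At the end,
$$\|S/R\|_F^2\le B^2(6\epsilon'+9/R)\le(\eta/d)^2.$$
The matrix in the lemma equals $S/R$. ∎

### C.5 Proof of Lemma 5

Drop the index $i$, and let $q_k=\xi_j^\top w_k$. Rounding moves a vector by at most $\eta/N$. By Lemma 2,
$$|q_{k+1}-\bar c^\pi-P^\pi V_k|\le e\kappa^\pi.\tag{11}$$
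Since $P^\pi1=1-\kappa^\pi\le1-1/N$, there is a unique bounded solution of
$$q_\infty=\bar c^\pi+P^\pi\,\mathrm{clip}_{[0,K]}(q_\infty).$$
By (11), $|q_{k+1}-q_\infty|\le e\kappa^\pi+(1-\kappa^\pi)\|q_k-q_\infty\|_\infty$. Induction gives
$$\|q_k-q_\infty\|_\infty\le e+(1-1/N)^k(K+1),$$
which is at most $2e$ for $k\ge k_0$.

(a) Let $\tilde q$ and $\tilde V$ be the averages of $q_k$ and $V_k$ over $k_0\le k<2k_0$. In this range $|q_k-\tilde q|\le4e\le H$. Thus $q_k-\tilde q+\max\{\tilde q,H\}$ is at least $\max\{q_k,0\}$, and hence at least $V_k$. Averaging gives $\tilde V\le\mathrm{clip}_{[H,K]}(\tilde q)$. Averaging (11) now gives
$$\tilde q\le\bar c^\pi+P^\pi\,\mathrm{clip}_{[H,K]}(\tilde q)+e\kappa^\pi+4e/k_0.$$
We have $|q-\tilde q|\le\eta/N$ and $4e/k_0+2\eta/N\le e/N\le e\kappa^\pi$. Therefore $q\le\bar c^\pi+P^\pi V+2e\kappa^\pi$. Finally, $V\le q$ wherever $V>H$.

(b) The function $y=\mathbf 1\{q>K/2\}$ vanishes on the sample, so $\hat Py=0$. By Lemma 2, $Py\le\eta/d$ everywhere. Since $\|q-q_\infty\|_\infty\le3e$,
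$$q_\infty\le1+K/2+3e+K\eta/d\le K.$$
The upper clipping is therefore inactive at every state, sampled or not. Thus $h(x)=\mathbb E_j\,\mathrm{clip}_{[0,K]}(q_\infty(x,j))$ satisfies
$$h(x)\ge\sum_a\pi(a|x)\big[(1-\kappa)(c+\mathbb Ph)\big](x,a).$$
This implies (6), because $c+\mathbb Ph\le K+1$. ∎

### C.6 Proof of Lemma 6

Drop the index $i$, and take $V$ and $e$ from Lemma 5. Suppose that all generated tests satisfy (4) and (5). We show that $V\le K/2$ on the sample, which is a contradiction.

**Step 1: choosing a level.** The $2d$ intervals $(t-50H,t+50H]$, for the levels $t$ in (3), are disjoint. By (7), one of these levels satisfies
$$P^\pi\mathbf 1\{t-50H<V\le t+50H\}\le1/2\quad\text{everywhere}.\tag{12}$$
Fix this $t$, and put
$$y=\mathbf 1\{V>t\},\qquad\chi=\mathbf 1\{t-7H<V\le t\},\qquad Z=(V-t)^+.$$
The seed averages of $y$, $\chi$ and $Z/K$ are generated tests. Let $W=\langle y(1-P^\pi y)\rangle$ be the flow out of $\{V>t\}$ under $\pi$.

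**Step 2: transferring the inequalities to $\pi$.** For every $f$ with values in $[0,1]$, the first row of the matrix in Lemma 4 gives $|\langle P^\pi f-Pf\rangle|\le\eta$. Taking $f=1$ gives $\langle\kappa^\pi\rangle\le3d$. Combining the same bound with (4) and Lemma 2 gives, for $f\in\{y,\chi,Z/K\}$,
$$\langle f-P^\pi f\rangle\ge Pf(x,a)-10\eta\ge-10\eta\quad\text{for all }(x,a)\in\mathcal X\times\mathcal A.\tag{13}$$

Let $\ell=\bar c/H+Py$, which takes values in $[-1,2]$. By (5) and Lemma 2, $\langle y(\ell-1)\rangle\le12\eta$. We have $\ell=\psi^\top v$ with $\|v\|\le3\sqrt d$, and $P^\pi y=\xi_j^\top\mu(y)$. So Lemma 4 gives
$$|\langle P^\pi y\cdot(\ell^\pi-\ell)\rangle|\le3\eta.$$
Since $y$ is an indicator, $|y-P^\pi y|=2y(1-P^\pi y)-(y-P^\pi y)$. Hence $\langle|y-P^\pi y|\rangle\le2W+10\eta$ by (13). It follows that
$$\langle y(\ell^\pi-1)\rangle\le12\eta+3\eta+3(2W+10\eta).$$
The left side equals $\langle y\bar c^\pi\rangle/H-W$. Therefore
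$$\langle y\bar c^\pi\rangle\le7HW+45H\eta.\tag{14}$$

**Step 3: crossing the level.** We claim that, at every $(x,j)$,
$$P^\pi Z-Z+y\bar c^\pi+2e\kappa^\pi\ \ge\ 7H\big[y(1-P^\pi y)+\chi-P^\pi\chi\big].\tag{15}$$
Let $V'$ be the value of $V$ at the next state and seed, with $V'=0$ on stopping. There are three cases.

- *If $V>t$*, Lemma 5(a) gives $Z\le\bar c^\pi+P^\pi Z-\mathbb E(t-V')^++2e\kappa^\pi$. Also $\mathbb E(t-V')^+\ge7H\Pr(V'\le t-7H)=7H(1-P^\pi y-P^\pi\chi)$. This proves (15).
- *If $t-7H<V\le t$*, Lemma 5(a) gives $\mathbb E(V'-t)\ge-9H$. By (12), $\mathbb E|V'-t|\ge25H$. Adding these gives $2P^\pi Z\ge16H$. The left side of (15) is at least $8H$, and the right side is at most $7H$.
- *If $V\le t-7H$*, the left side is nonnegative and the right side is nonpositive.

**Step 4: conclusion.** Integrate (15). Use (14), the bound (13) for $\chi$, and $\langle\kappa^\pi\rangle\le3d$. The terms in $W$ cancel, leaving
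$$\langle Z-P^\pi Z\rangle\le45H\eta+70H\eta+18K\eta\le19K\eta.$$
By (13) for $Z/K$, we get $PZ\le29K\eta$ on $\mathcal X\times\mathcal A$. At a sampled state with $V>H$, Lemma 5(a) and $t\le K/5$ now yield
$$V\le1+2e+t+P^\pi Z\le2H+K/5+29K\eta<K/2.$$
This is the required contradiction. ∎

### C.7 Proof of Corollary 1

Let $\Delta=\epsilon\gamma/10$. Use the costs $c_0=\gamma(J-r)$ and $c_i=b_i+\Delta-g_i$ for $i\ge1$. We claim that they are $8H$-attainable whenever $0\le J\le(J^*-8\Delta/\gamma)^+$.

Alternate between two modes. Mode 0 follows the controller of Assumption 1, with potentials $h_i$, and switches with probability $\Delta/H$ per step. Mode 1 follows the strictly feasible controller, with potentials $h_i'$, and switches with probability $\gamma/(6H)$. After a switch, the new controller starts from any memory state.

For $i\ge1$, use the potential $h_i+2H$ in mode 0 and $h_i'$ in mode 1. Leaving mode 0 lowers the potential by at least $H$, which pays for the extra cost $\Delta$ per step. Leaving mode 1 raises it by at most $3H$, which is covered by the slack $\gamma-\Delta\ge\gamma/2$.

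For $i=0$, use $1+\gamma h_0$ in mode 0 and $8H$ in mode 1. Leaving mode 1 lowers the potential by at least $6H$, which pays for $c_0\le\gamma$. Leaving mode 0 costs at most $8\Delta$ per step in expectation, which is covered by $\gamma(J^*-J)$. If $J=0$, a constant potential suffices. This proves the claim.

Run Algorithm 1 with these costs and with $8H$ in place of $H$. Take enough samples that $2K\kappa\le\Delta$ everywhere. By (6), the tightening absorbs all error in the constraints, so each expected violation is at most $K$. The average reward is at least $J^*-9\Delta/\gamma-1/N\ge J^*-\epsilon$. ∎

## D Proof of the Results of Section 4

If $n$ transitions are stored, (S1) gives $n\tau^2\le2d\log(1+n)\le2d\sqrt n$. Hence $n\le N$. The bound on the number of policies follows from $\det\Lambda\le(1+N)^d$.

The decision to store a transition is made before its next state is seen. Both (S1) and (S4) are uniform in time, and a skipped transition can be represented by $\phi_t=0$. So Lemma 1 applies. With probability $1-\delta$, (8) holds for every policy used.

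Fix $i$. Let $h_t$ and $\kappa_t$ be the functions in (8) for the policy in use at time $t$. The construction in Lemma 5(b) defines $h_t\in[0,K]$ from past data even outside the good event; take $h_t=0$ if Algorithm 1 fails. Put
$$U_t=(b_i-g_i-2K\kappa_t)(x_t,a_t)+h_t(x_{t+1}).$$
Let $D_t$ be $U_t$ minus its conditional mean given the history up to $x_t$. On the good event, this mean is at most $h_t(x_t)$. Telescoping between policy changes gives
$$\sum_{t\in I}(b_i-g_i(x_t,a_t))\le\sum_{t\in I}D_t+2K\sum_{t\in I}\kappa_t(x_t,a_t)+K\big(1+d\log_2(1+N)\big).$$

Apply Azuma's inequality to each $i$ and each interval ending at time $s$, with failure probability $\delta/(2(m+1)s^3)$. With probability $1-\delta$, the first sum on the right is always $\mathcal O(K\sqrt{|I|(\iota+\log T)})$.

Let $\Lambda_t$ be the Gram matrix of the transitions stored before time $t$. By (2), the doubling rule and (S1),
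$$\kappa_t(x_t,a_t)\le\mathcal O(d\beta)\,\|\phi(x_t,a_t)\|_{\Lambda_t^{-1}}.$$
Skipped transitions contribute at most $\tau|I|$ to the sum of these norms. Stored transitions contribute at most $\sqrt{2d|I|\log(1+N)}$, by Cauchy–Schwarz and (S1). Substituting $K$ and $\beta$ proves Theorem 2. ∎

## E Proof of the Results of Section 5

### E.1 Proof of Theorem 3(a)

Let $x,a\in\{-1,+1\}$ and $\phi(x,a)=(1,x,a)/\sqrt3$. Under either action, the state flips with probability $p=1/(4T)$. Set
$$g_1=\tfrac12+\tfrac x8+\tfrac{3a}8,\qquad r=1-g_1,\qquad b_1=\tfrac12.$$
Assumption 2 holds. The policy with mean action $-x/3$ has mean utility $1/2$ in both states. It is optimal and has zero bias. The policy with mean action $(2-x)/3$ has mean utility $3/4$ in both states.

A soft-max policy has the same action law in both states. Its expected regret from $+1$ and its expected violation from $-1$ therefore sum to $\frac14\sum_{t=0}^{T-1}(1-2p)^t\ge T/8$. ∎

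### E.2 Proof of Theorem 3(b)

**The instance.** Let $n$ be a large multiple of $5$. Draw hidden signs $\sigma\in\{\pm1\}^M$ uniformly. A state $(k,j,s)$ has a position $k\in\{0,\dots,n\}$ and a label $(j,s)\in\{1,\dots,M\}\times\{\pm1\}$. Action $a\in\{\pm1\}$ leads to
$$\big(\mathrm{clip}_{[0,n]}(k+a),\ j',\ a\sigma_{j'}\big),\qquad j'\text{ uniform}.$$
Staying at $0$ gives $g_1=1$, staying at $n$ gives $g_2=1$, and moving gives $r=1$. All other signals are zero. Set $b_1=b_2=1/4$. The indicator features of $(k,a)$ satisfy Assumption 2 with $d=2(n+1)$.

A stationary policy that knows $\sigma$ can read its last action as $s\sigma_j$. Let it repeat that action in the interior and stay at each end with probability $n/(n+1)$. Its gains are $(1/2,1/4,1/4)$. This is optimal, because $r+g_1+g_2=1$.

This policy regenerates at position $0$, which it reaches from any state in expected time at most $3n$. Its bias spans are thus at most $3n$, and $H=2d$ is valid.

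**The learner cannot use the labels.** The data reveal at most $N$ signs. Given the data, the other signs are uniform and independent of the output $\pi$. Let $p_k$ be the average of $\pi(+1|k,j,s)$ over all labels. Let $p_k^a$ be its average over the labels $(j,a\sigma_j)$. Then
$$\mathbb E|p_k^a-p_k|\le N/M+M^{-1/2}.$$
For large $M$, some fixed $\sigma$ therefore has $\max_{k,a}|p_k^a-p_k|\le n^{-4}$ with probability at least $1/2$. We work on this event.

Start $\pi$ at any position, with a uniform label. For $n^2$ steps, its actions are within total variation $n^{-2}$ of those of the birth–death chain $(X_t)$ with parameters $p_k$. Expected totals of any signal then differ by at most one.

**The chain is slow.** Suppose that $\pi$ is a $(1/50,K')$-solution with $K'+1<n^2/500$. From every position and for every $T\le n^2$, the chain then collects at least $0.23T-K'-1$ of each utility in expectation.

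Apply this to $g_1$, with $T=n^2$ and a stationary initial law $\upsilon$. It gives $\upsilon(0)\ge1/5$. A stationary birth–death chain is reversible, so (S5) gives $\mathbb E_\upsilon(X_t-X_0)^2\le t$. Hence
$$\Pr(X_t=n\mid X_0=0)\le5t/n^2.$$
For $T=n^2/25$, the expected total of $g_2$ from position $0$ is therefore at most $T/10$. This forces $K'+1\ge0.13T>n^2/200$, a contradiction. Thus $K'=\Omega(n^2)=\Omega(dH)$. ∎

## F Supporting Results

**(S1)** (Abbasi-Yadkori et al., 2011.) Let $\phi_t$ be predictable with $\|\phi_t\|\le1$, and let $\Lambda_n=I+\sum_{t\le n}\phi_t\phi_t^\top$. Let $\varepsilon_t\in[-1,1]$ be martingale differences. With probability $1-\delta$, for all $n$,
$$\Big\|\sum_{t\le n}\phi_t\varepsilon_t\Big\|^2_{\Lambda_n^{-1}}\le\log\det\Lambda_n+2\log(1/\delta).$$
Deterministically, $\sum_{t\le n}\|\phi_t\|^2_{\Lambda_{t-1}^{-1}}\le2\log\det\Lambda_n\le2d\log(1+n)$. If $\Lambda'\succeq\Lambda\succ0$, then $\|z\|^2_{\Lambda^{-1}}\le\|z\|^2_{\Lambda'^{-1}}\det\Lambda'/\det\Lambda$.

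**(S2)** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2.) For any $R$ loss vectors in $[-2,2]^A$, Hedge with step size $R^{-1/2}$ has regret at most $(2+\log A)\sqrt R$.

**(S3)** (Awerbuch and Kleinberg, 2008.) Every compact subset of $\mathbb R^d$ contains at most $d$ points such that each of its elements is a linear combination of them with coefficients in $[-1,1]$.

**(S4)** (Hoeffding's lemma and Ville's inequality.) Let $\alpha_t$ be predictable, and let $f_t\in[-1,1]$ be adapted, with conditional means $\bar f_t$. For fixed $\lambda>0$, with probability $1-\delta$, for all $n$,
$$\sum_{t\le n}\alpha_t(f_t-\bar f_t)\le\frac\lambda2\sum_{t\le n}\alpha_t^2+\frac{\log(1/\delta)}\lambda.$$

**(S5)** (Ball, 1992.) A stationary reversible Markov chain on a finite subset of $\mathbb R$ satisfies $\mathbb E(X_t-X_0)^2\le t\,\mathbb E(X_1-X_0)^2$.
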